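\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title[Conditions for linear convergence of dual ascent]{Necessary and sufficient conditions for linear convergence of dual ascent on directed graphs with unreliable communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang proved that his dual ascent algorithm on directed graphs converges linearly if the functions are smooth and the packet losses are bounded. We replace smoothness by quadratic growth of the dual function. This condition is also necessary, and arbitrary convex functions satisfy it after almost every feasible translation. If the smooth parts of the functions have a strongly convex sum, we obtain a rate per epoch that is independent of delays, losses and node speeds. For smooth functions, this second condition is necessary too.
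\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Take a strongly connected directed graph $G=(V,E)$ with $n\ge2$ nodes and no loops. Node $i$ knows a proper closed convex function $f_i$ on $\R^m$ and a point $\bar x_i$. The nodes are to solve
\begin{equation}\label{eq:P}
\min_{x\in\R^m}\ \sum_{i\in V}\Big[f_i(x)+\tfrac12\|x-\bar x_i\|^2\Big],
\end{equation}
which we assume feasible. Their messages travel along the edges and may be late or lost.

When every $f_i$ vanishes, this is the problem of averaging the $\bar x_i$. Ratio consensus with running sums solves it despite losses \cite{HVD,BCS}. Even here the timing matters. Ratio consensus tolerates logarithmically growing intervals between communications \cite{OPS}, but not arbitrary ones.

\subsection{Distributed algorithms for \eqref{eq:P}}

Pang \cite{PangA} interpreted the method of \cite{BCS} as dual ascent and extended it to \eqref{eq:P}. His algorithm has no step size. In \cite[Theorem 3.4]{PangB} he proved that it converges linearly if every $\nabla f_i$ is Lipschitz, every edge delivers within a bounded number of iterations, and the consensus weights stay away from zero.

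Gradient tracking also converges linearly on asynchronous directed graphs \cite{TSS1,TSS2}, and it does not need the quadratic terms in \eqref{eq:P}. These results assume bounded delays, a step size that is small in terms of the bound, and a nonsmooth term common to all nodes. The method of \cite{SP} gives each node its own constraint, but has a sublinear rate and restricts the delays. Linear rates with unbounded delays, measured in epochs, are known with a master node \cite{MIMA}, and for inexact methods on undirected graphs \cite{WLMJ}.

With a different nonsmooth term at each node, a linear rate is impossible in general \cite{ARYS}. Error bounds restore it for centralized dual ascent and Dykstra's algorithm \cite{LT,NF,WP}, and on undirected graphs \cite{LFP,PangC}. Quadratic growth is known to characterize linear convergence of the gradient method \cite{NNG} and of block Gauss--Seidel methods, including the cyclic Dykstra algorithm \cite{SSC}.

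\subsection{Contributions of this paper}

We keep Pang's operations and let messages be delayed as well as lost. An epoch is a period in which every node computes and every edge delivers.
\begin{enumerate}
\item Quadratic growth of the dual function gives linear convergence under bounded losses, and almost surely under stationary ergodic ones (Theorem \ref{thm:regular}). This contains \cite[Theorem 3.4]{PangB}, and needs neither smoothness nor a bound on the weights.
\item Suppose also that the smooth parts of the $f_i$ have a strongly convex sum, and that a node computes and sends whenever it wakes. Then the rate per epoch is linear, \emph{with no bound on delays, losses or relative speeds} (Theorem \ref{thm:main}). This is our main result. Rewriting \eqref{eq:P} removes the strong convexity requirement and makes the number of epochs polynomial in $n$ and the cover time of $G$ (Corollary \ref{cor:poly}).
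\item Quadratic growth is necessary for a uniform linear rate under any schedule. For smooth $f_i$, a rate per epoch that is uniform in the schedule and the $\bar x_i$ exists if and only if $\sum_if_i$ is strongly convex (Theorems \ref{thm:conv1} and \ref{thm:conv2}).
\end{enumerate}
Section \ref{sec:ex} verifies quadratic growth for smooth functions plus piecewise linear-quadratic terms, and for arbitrary convex functions in general position. We know of no earlier linear rate for node-specific nonsmooth terms on directed graphs with unreliable communications, even with bounded losses.

\section{Preliminaries: Algorithm description}

Put $\bar m=\frac1n\sum_i\bar x_i$ and $F=\sum_if_i+\frac n2\|\cdot-\bar m\|^2$. The minimizer $x^*$ of $F$ solves \eqref{eq:P}. The Fenchel dual objective at $z=(z_i)_{i\in V}$ is
\begin{equation}\label{eq:dual}
\min_p\Big\{\sum_i\big[\langle z_i,p\rangle-f_i^*(z_i)\big]+\tfrac n2\|p-\bar m\|^2\Big\},
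\end{equation}
with the minimum attained at $x(z):=\bar m-\frac1n\sum_iz_i$. Subtracting \eqref{eq:dual} from $F(x^*)$ gives the closed convex function
\begin{equation}\label{eq:h}
h(z)=\sum_i\big[f_i(x^*)+f_i^*(z_i)-\langle z_i,x^*\rangle\big]+\tfrac n2\|x(z)-x^*\|^2 .
\end{equation}
Each term is nonnegative, so the zero set of $h$ is
\[
Z^*=\{z:\ x(z)=x^*\text{ and }z_i\in\partial f_i(x^*)\text{ for all }i\}.
\]
The dual has \emph{quadratic growth} with constant $\Lambda$ at level $\eta>0$ if
\begin{equation}\label{eq:QG}
Z^*\neq\emptyset,\quad\text{and}\quad\dist(z,Z^*)^2\le2\Lambda h(z)\ \text{ whenever }h(z)\le\eta .
\end{equation}
It then holds at each level $\eta'>\eta$ with constant $\Lambda\eta'/\eta$. To see this when $h(z)>\eta$, apply \eqref{eq:QG} to $z^*+\frac{\eta}{h(z)}(z-z^*)$, where $z^*$ is the projection of $z$ onto $Z^*$.

A \emph{parcel} $(w,u)$ has a weight $w>0$ and a value $u\in\R^m$. Each edge holds a finite queue of parcels. Node $i$ holds one parcel $(s_i,x_i)$ and an affine function $\ell_i\le f_i$ with gradient $z_i$. Summing over all parcels, we require
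\begin{equation}\label{eq:inv}
\sum w=n,\qquad\sum wu+\sum_iz_i=n\bar m .
\end{equation}
A \emph{standard start} has empty queues and all $s_i=1$. One may take $x_i=\bar x_i-z_i$. Our upper bounds allow any initial state satisfying \eqref{eq:inv}, so they apply from any iteration onward. A superscript $k$ refers to the state after iteration $k$. Fix $L\ge0$.

\begin{algo}\label{alg}
At iteration $k$, a node $i=i_k$ performs $B$, then possibly $C$, then possibly $A$.

$B$ (Receive). Remove an initial segment, possibly empty, from each incoming queue. Pool these parcels with the node's own. Let $\sigma_k$ be the total weight and $\bar u_k$ the weighted mean of the values. Set $(s_i,x_i)=(\sigma_k,\bar u_k)$.

$C$ (Compute). Take a closed convex function $\phi$ such that
\[
\ell_i\le\phi\le f_i\le\phi+\tfrac L2\|\cdot-\bar u_k\|^2 .
\]
Then set, in this order,
\begin{gather*}
x_i\leftarrow\argmin_x\big\{\phi(x)-\langle z_i,x\rangle+\tfrac{\sigma_k}2\|x-\bar u_k\|^2\big\},\\
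z_i\leftarrow z_i+\sigma_k(\bar u_k-x_i),\qquad\ell_i\leftarrow\phi(x_i)+\langle z_i,\cdot-x_i\rangle .
\end{gather*}

$A$ (Send). Divide $s_i$ by $\deg_{\rm out}(i)+1$, and append a copy of $(s_i,x_i)$ to each outgoing queue.
\end{algo}

These operations preserve \eqref{eq:inv}. They also preserve $\ell_i\le f_i$, because the new $z_i$ lies in $\partial\phi(x_i)$. We write $v_k=x_{i_k}^k$ for the output of iteration $k$.

The \emph{schedule} is the sequence of choices of nodes, operations and received segments. It is \emph{full} if $C$ and $A$ are never skipped. An \emph{epoch} is an interval of iterations in which each node performs $C$ and, on each edge, some parcel is both sent and received. Since queues are served in order, every parcel present at the start of an epoch is pooled during it.

\begin{rem}\label{rem:pang}(Algorithm \ref{alg} and \cite{PangA,PangB})
Pang's proximal step is the choice $\phi=f_i$, which is admissible for every $L$. His other step takes for $\phi$ the maximum of $\ell_i$ and the tangent to $f_i$ at $\bar u_k$, which is admissible if $\nabla f_i$ is $L$-Lipschitz. Neither step uses the value of $L$. The sign of $z_i$ follows \cite{PangA}.

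The queues are never stored. A node broadcasts the running sums of the $w$ and $wu$ it has sent. A receiver ignores outdated messages, and subtracts the last sums it used from the new ones. This delivers an initial segment of the queue, as in \cite{TSS1}. In \cite{PangB} there are no delays, so a nonempty segment is the whole queue.
\end{rem}

Summing over all parcels at time $k$, define
\begin{equation}\label{eq:d}
W^k(p)=\sum\tfrac w2\|u-p\|^2,\qquad d^k=\sum_i\ell_i^k(p)+\tfrac n2\|p-\bar m\|^2-W^k(p).
\end{equation}
By \eqref{eq:inv}, $d^k$ does not depend on $p$. The \emph{duality gap} is $\Delta^k=F(x^*)-d^k$. Put $D_k=\Delta^{k-1}-\Delta^k$ and $D_I=\sum_{k\in I}D_k$. Taking $p=0$ shows that $\Delta^k$ is the gap $\tilde F_S^k-F_S^*$ of \cite{PangB} when no queue has more than one parcel. Otherwise it is an upper bound, since Pang merges the parcels in a queue.

The next lemma collects the basic facts. Monotonicity of the gap and the bound $W^k(x^*)\le\Delta^k$ are from \cite{PangA}, following \cite{GM}.

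\begin{lem}\label{lem:basic}
We have
\begin{equation}\label{eq:gap}
h(z^k)\le\Delta^k=W^k(x^*)+\sum_i(f_i-\ell_i^k)(x^*).
\end{equation}
With the sum taken over the parcels pooled at iteration $k$,
\begin{equation}\label{eq:gain}
\frac{\|z^k-z^{k-1}\|^2}{\sigma_k}=\sigma_k\|\bar u_k-v_k\|^2\le\sum w\|u-v_k\|^2\le2D_k .
\end{equation}
If $i=i_k$ performs $C$, then
\begin{equation}\label{eq:model}
\ell_i^{k-1}(v_k)\le\ell_i^k(v_k),\qquad(f_i-\ell_i^k)(v_k)\le\tfrac L2\|\bar u_k-v_k\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Since $\ell_i\le\langle z_i,\cdot\rangle-f_i^*(z_i)$ and $W^k\ge0$, the value $d^k$ is at most \eqref{eq:dual}. This and the choice $p=x^*$ in \eqref{eq:d} give \eqref{eq:gap}. The identity $\ell_i^k(v_k)=\phi(v_k)$ gives \eqref{eq:model}. The choice $p=v_k$ gives
\[
D_k=\tfrac12\sum w\|u-v_k\|^2+(\ell_{i_k}^k-\ell_{i_k}^{k-1})(v_k),
\]
and the last term is nonnegative. Jensen's inequality completes \eqref{eq:gain}.
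\end{proof}

\begin{lem}\label{lem:static}
Suppose \eqref{eq:QG} holds and $\Delta^k\le\eta$. For all points $p$ and $q_i$,
\[
\Delta^k\le2W^k(p)+2\sum_i(f_i-\ell_i^k)(q_i)+2\Lambda\sum_i\|q_i-p\|^2 .
\]
\end{lem}

\begin{proof}
Let $z^*$ be the projection of $z^k$ onto $Z^*$, and let $\tilde\ell_i=f_i(x^*)+\langle z_i^*,\cdot-x^*\rangle\le f_i$. The function $\sum_i\tilde\ell_i+\frac n2\|\cdot-\bar m\|^2$ has minimum $F(x^*)$. Hence
\[
\Delta^k-W^k(p)\le\sum_i(\tilde\ell_i-\ell_i^k)(p)\le\sum_i(f_i-\ell_i^k)(q_i)+\sum_i\langle z_i^*-z_i^k,p-q_i\rangle .
\]
As $\|z^*-z^k\|^2\le2\Lambda\Delta^k$, the last sum is at most $\frac12\Delta^k+\Lambda\sum_i\|q_i-p\|^2$.
\end{proof}

\section{Main results}

We use the following conditions. The second is not needed in Subsection \ref{sub:regular}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item Condition \eqref{eq:QG} holds at a level $\eta\ge\Delta^0$.
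\item There are convex functions $g_i:\R^m\to\R$ with $L$-Lipschitz gradients such that each $f_i-g_i$ is convex and $\sum_ig_i$ is strongly convex with modulus $\mu>0$.
\end{enumerate}
\end{assumption}

We enlarge $L$ if necessary so that it serves both here and in Operation $C$. No individual $f_i$ has to be smooth or strongly convex. We put $\theta=8n^2/\mu$, and write $\lesssim$ for an inequality that holds up to an absolute constant factor.

\subsection{Outline of proof}

Consider iterations $1,\dots,K$, and let $D=\Delta^0-\Delta^K$. We look for points $p$ and $q_i$ that make all three terms in Lemma \ref{lem:static} of order $D$. This gives $\Delta^K\le\kappa D$ for some $\kappa$, that is, $\Delta^K\le\frac{\kappa}{1+\kappa}\Delta^0$.

If $K$ is bounded, \eqref{eq:gain} keeps all values close together. If it is not, many small steps can move a value far at little cost, and the weights can be arbitrarily small. We then follow a random unit of weight. Counted in its own steps, it performs a random walk on $G$ whose law does not depend on the schedule. Its value changes little while it tours the graph (Lemma \ref{lem:hardy}), and strong convexity locates any value that completes a tour (Lemma \ref{lem:tour}). We take $p$ and the $q_i$ from one well chosen tour. A Gronwall argument, run forward and backward in time, shows that these points serve at every iteration (Proposition \ref{prop:key}).

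\subsection{The proof for bounded or random losses}\label{sub:regular}

\begin{lem}\label{lem:epoch}
Suppose Assumption \ref{ass}(1) holds, iterations $1,\dots,K$ form an epoch, and $s_i^k\ge s_{\min}>0$ for all $i$ and $0\le k\le K$. Then
\[
\Delta^K\le\frac{4nK(1+2\Lambda)+2L}{s_{\min}}\,D .
\]
\end{lem}

\begin{proof}
Form a graph on $n+K\le2K$ vertices, labelled by the points $x_i^0$ and $v_k$. Consider each parcel pooled at iteration $k$ that is the node's own or was sent during the epoch. Join $v_k$ to the vertex from which this parcel took its value. These parcels weigh at least $s_{\min}$, so by \eqref{eq:gain} the squared edge lengths sum to at most $2D/s_{\min}$. The graph is connected, by the definition of an epoch. Hence any two labels are within distance $\rho$, where $\rho^2=4KD/s_{\min}$.

Let $p$ be a label, and let $q_i$ be the output of the last Operation $C$ at node $i$. Every value at time $K$ is a label, so $W^K(p)\le n\rho^2/2$. Also $\sum_i\|q_i-p\|^2\le n\rho^2$. By \eqref{eq:gain} and \eqref{eq:model}, $\sum_i(f_i-\ell_i^K)(q_i)\le LD/s_{\min}$. Apply Lemma \ref{lem:static}.
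\end{proof}

For smooth functions one may take $\Lambda=L$ (Proposition \ref{prop:ex}), so this lemma already gives \cite[Theorem 3.4]{PangB}.

Given $K$, call $k$ \emph{good} if iterations $k+1,\dots,k+K$ contain $n+1$ disjoint epochs. Call the schedule \emph{regular} if, for some $K$, the good indices have an asymptotic density and it is positive. A schedule made of epochs of bounded length is regular.

To describe random schedules, let $\omega_k$ record the node $i_k$, its operations, and an age in $\{1,2,\dots,\infty\}$ for each incoming edge. The node receives the queued parcels that were sent at least that many iterations earlier.

\begin{thm}\label{thm:regular}
Suppose Assumption \ref{ass}(1) holds.
\begin{enumerate}
\item There is $\gamma<1$, depending only on $n,K,L,\Lambda$, such that $\Delta^{k+K}\le\gamma\Delta^k$ for every good $k$.
\item Under a regular schedule, $\Delta^k\to0$ and $x_i^k\to x^*$ R-linearly for all $i$.
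\item If $(\omega_k)$ is stationary and ergodic, and almost surely contains infinitely many disjoint epochs, then the schedule is almost surely regular.
\end{enumerate}
\end{thm}

\begin{proof}
(1) We may assume that the good index is $0$. Call node $i$ \emph{heavy} at time $k$ if $s_i^k\ge n^{-k}/K$. An iteration divides a weight by at most $n$, so heavy nodes stay heavy. For the same reason, a node becomes heavy on receiving a parcel from a node that was heavy after sending it. In the first epoch the $\sigma_k$ sum to at least $n$. So one of them is at least $n/K$, and some node becomes heavy. Each further epoch adds a heavy node until all are heavy. Lemma \ref{lem:epoch} therefore applies to epoch $n+1$ with $s_{\min}=n^{-K}/K$.

(2) The number of disjoint good blocks before time $k$ grows linearly in $k$, so $\Delta^k\to0$ linearly. The last good block before $k$ ends at time $k-o(k)$, so $s_i^k\ge n^{-o(k)}$. Finally, $s_i^k\|x_i^k-x^*\|^2\le2\Delta^k$ by \eqref{eq:gap}.

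(3) For some $K$, the index $0$ is good with positive probability. Whether $k$ is good is a fixed function of $(\omega_{k+1},\dots,\omega_{k+K})$. Apply Birkhoff's ergodic theorem.
\end{proof}

\subsection{The proof for arbitrary losses and delays}

In this subsection the schedule is full. Some rule on the order of operations is unavoidable: by \eqref{eq:gain}, a node that computes only after sending almost all its weight hardly changes $z_i$.

Consider the random walk that moves from $i$ to a uniformly chosen element of $\{i\}\cup\{j:(i,j)\in E\}$. Let $T$ be its \emph{cover time}: the expected number of terms needed to see every node, maximized over the first term. Put $N=\lceil8T\rceil$.

Fix a run of $K$ iterations. All randomness below is auxiliary. The \emph{address} of a parcel is the node that holds it or to which it is travelling. Place a particle in an initial parcel, choosing $(w,u)$ with probability $w/n$. Let $\xi_0$ be the value of that parcel, and draw an infinite walk $X_1,X_2,\dots$ that starts at its address.

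The particle makes a \emph{step} whenever its parcel is pooled. After step $t$, it enters the newly created parcel with address $X_{t+1}$. Thus step $t$ takes place at node $X_t$. If it occurs at iteration $k_t$, put
\[
\xi_t=v_{k_t},\qquad b_t=\max\{\|\xi_t-\xi_{t-1}\|,\ \|\xi_t-\bar u_{k_t}\|\}.
\]
If the run has no step $t$, put $k_t=\infty$, $\xi_t=\xi_{t-1}$ and $b_t=0$. These variables are measurable for the $\sigma$-field $\mathcal F_t$ generated by the initial parcel and $X_1,\dots,X_t$.

By induction, at every time the particle lies in each parcel with probability $w/n$. Let $\zeta^k$ be its value at time $k$. For every set $I$ of iterations, \eqref{eq:d} and \eqref{eq:gain} give
\begin{equation}\label{eq:law}
W^k(p)=\tfrac n2\E\|\zeta^k-p\|^2,\qquad n\E\sum_{t:\,k_t\in I}b_t^2\le4D_I .
\end{equation}

Let $\tau_0=0$, and let $\tau_j$ be the first $t$ for which $\{X_{\tau_{j-1}+1},\dots,X_t\}=V$. \emph{Tour} $j$ consists of the steps $\tau_{j-1}<t\le\tau_j$, and its \emph{points} are $\xi_{\tau_{j-1}},\dots,\xi_{\tau_j}$. It is \emph{complete} if $k_{\tau_j}\le K$. It is \emph{reached} if $j=1$ or tour $j-1$ is complete. Let $R_j(I)$ be the sum of $b_t$ over its steps with $k_t\in I$. Write $R_j=R_j(\{1,\dots,K\})$ and $S=\sum_jR_j^2$. Any two points of tour $j$ are within distance $R_j$.

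The first lemma is a variant of Hardy's inequality.

\begin{lem}\label{lem:hardy}
If $U_t\ge0$ is $\mathcal F_t$-measurable and nondecreasing in $t$ within each tour, then
\begin{equation}\label{eq:U}
\E\sum_tU_t\le T\,\E\sum_jU_{\tau_j}.
\end{equation}
Moreover, $n\E\sum_jR_j(I)^2\le16TD_I$ for every $I$. In particular, $n\E S\le16TD$.
\end{lem}

\begin{proof}
Let $a_t=U_t$ if $t$ begins a tour, and $a_t=U_t-U_{t-1}$ otherwise. Let $\hat t$ be the last step of the tour containing $t$. Then
\[
\sum_tU_t=\sum_ta_t(\hat t-t+1),\qquad\sum_jU_{\tau_j}=\sum_ta_t .
\]
The tour has ended once $X_t,X_{t+1},\dots$ have covered $V$, so $\E[\hat t-t+1\mid\mathcal F_t]\le T$. As $a_t\ge0$ is $\mathcal F_t$-measurable, \eqref{eq:U} follows.

Next let $b_t'=b_t\mathbf 1_{\{k_t\in I\}}$, and let $P_t$ be the sum of $b'$ over the current tour up to and including step $t$. The number $Q=\E\sum_jR_j(I)^2$ is finite. By Cauchy--Schwarz, \eqref{eq:law}, and \eqref{eq:U} with $U_t=P_t^2$,
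\[
Q\le2\E\sum_tb_t'P_t\le2\,(4D_I/n)^{1/2}(TQ)^{1/2}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:tour}
Suppose Assumption \ref{ass}(2) holds. Let $q_i\in\operatorname{dom}f_i$ satisfy $\|q_i-p\|\le\rho$, and put $e_k=\sum_i(f_i-\ell_i^k)(q_i)$. Every point $\xi$ of a complete tour $j$ satisfies
\[
n\|\xi-p\|^2\le\theta\Big(\max_{\tau_{j-1}<t\le\tau_j}e_{k_t}+L\rho^2+LR_j^2\Big).
\]
\end{lem}

\begin{proof}
Write $J_g(x,y)=g(x)+g(y)-2g(\frac{x+y}2)$. Given $i$, choose a step $t$ of the tour with $X_t=i$. Since $f_i-g_i$ is convex and $\ell_i^{k_t}\le f_i$, \eqref{eq:model} gives
\[
J_{g_i}(q_i,\xi_t)\le J_{f_i}(q_i,\xi_t)\le(f_i-\ell_i^{k_t})(q_i)+(f_i-\ell_i^{k_t})(\xi_t)\le e_{k_t}+\tfrac L2b_t^2 .
\]
Let $\psi\ge0$ be $g_i$ minus its tangent at $\frac12(q_i+\xi_t)$. Smoothness gives $\|\nabla\psi\|^2\le2L\psi$, and hence $\psi(x)\le2\psi(y)+L\|x-y\|^2$ for all $x,y$. Therefore
\[
J_{g_i}(p,\xi)\le\psi(p)+\psi(\xi)\le2J_{g_i}(q_i,\xi_t)+L\rho^2+LR_j^2 .
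\]
Sum over $i$. The left sides total at least $\frac\mu4\|\xi-p\|^2$. The chosen steps are distinct, so the right sides total at most $2n(\max_te_{k_t}+L\rho^2+LR_j^2)$.
\end{proof}

\begin{prop}\label{prop:key}
Suppose Assumption \ref{ass}(2) holds and iterations $1,\dots,K$ contain $N$ disjoint epochs. There are points $p$ and $q_i$ such that $\sum_i\|q_i-p\|^2\le16TD$ and, for all $0\le k\le K$,
\[
W^k(p)+\sum_i(f_i-\ell_i^k)(q_i)\lesssim\exp(3\theta)(1+L)TD .
\]
\end{prop}

\begin{proof}
The particle steps at least once in each epoch. Given the initial parcel, $\tau_4$ has mean at most $4T$. So Markov's inequality gives
\begin{equation}\label{eq:half}
\mathbb P(\text{tours }1,\dots,4\text{ are complete}\mid\text{initial parcel})\ge\tfrac12 .
\end{equation}

\textbf{Step 1: Choice of the points.}
Let $\nu(k)$ be the expected number of tours that end by iteration $k$. It increases by at most $1$ per iteration, and $\nu(K)\ge2$. Split $\{1,\dots,K\}$ greedily into intervals on which $\nu$ increases by an amount in $[2,3)$, which we call \emph{long stages}. There is at least one. There may remain one final \emph{short stage}, on which the increase is less than $2$.

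Of the tours with a step in a stage, all but at most one end in it. So their expected number is at most $4$. By Cauchy--Schwarz and Lemma \ref{lem:hardy}, every stage $I'$ satisfies
\begin{equation}\label{eq:stage}
\sum_{k\in I'}\|z^k-z^{k-1}\|=\sum_{k\in I'}\sigma_k\|\bar u_k-v_k\|\le n\E\sum_jR_j(I')\le8\sqrt{nTD_{I'}} .
\end{equation}
Let $I$ be a long stage with the smallest $D_I$. Let $k_0$ be its last iteration, and put $\rho^2=16TD_I/n$. Summing \eqref{eq:stage}, with the short stage treated separately, gives
\begin{equation}\label{eq:drift}
\rho\sum_{k=1}^K\|z^k-z^{k-1}\|\le32T\sum_{I'}\sqrt{D_ID_{I'}}\le64TD .
\end{equation}
(Offsetting a long dual path by a small step is an idea of Boyle and Dykstra \cite{BD}.)

Of the tours that end in $I$, all but at most one have all their steps in $I$. So the expected number of tours lying wholly in $I$ is at least $1$. By Lemma \ref{lem:hardy}, some outcome has such a tour with $R_j\le\rho$. Fix that tour. For each $i$, let $q_i$ be the output of one of its steps at node $i$, and let $p$ be one of the $q_i$. From now on these points are deterministic. We have $\|q_i-p\|\le\rho$, which proves the first assertion.

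Define $e_k$ as in Lemma \ref{lem:tour}. It is finite by \eqref{eq:model}. Put
\[
e_{\max}=\max_{0\le k\le K}e_k,\qquad\delta=(1+L)TD,\qquad H=(1+\theta)(e_{\max}+\delta).
\]
The quantities $D$, $L\rho^2$, $L\E S$ and $n\E S$ are all $\lesssim\delta$.

\textbf{Step 2: Bounds in terms of $H$.}
The value $\xi_0$ depends only on the initial parcel. So \eqref{eq:half} and Lemma \ref{lem:tour} give
\[
n\E\|\xi_0-p\|^2\le2n\E\big[\|\xi_0-p\|^2\mathbf 1_{\{\text{tour 1 is complete}\}}\big]\lesssim H .
\]
Let $M_j=\|\xi_{\tau_{j-1}}-p\|+R_j$, which bounds the distance from $p$ to each point of tour $j$. If tour $j\ge2$ is reached, Lemma \ref{lem:tour} applied to tour $j-1$ gives
\[
nM_j^2\le2\theta(e_{\max}+L\rho^2+LR_{j-1}^2)+2nR_j^2 .
\]
Hence every random set $\mathcal J$ of reached tours with $\E|\mathcal J|\le4$ satisfies
\begin{equation}\label{eq:M}
n\E\sum_{j\in\mathcal J}M_j^2\lesssim H .
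\end{equation}
Since $\zeta^k$ is a point of a reached tour, we get in particular
\begin{equation}\label{eq:W}
W^k(p)\lesssim H\quad\text{for all }k .
\end{equation}

Next we bound $e_{k_0}$. Evaluated at the iterations that produced the $q_i$, the terms $(f_i-\ell_i)(q_i)$ sum to at most $\frac L2\rho^2$, by \eqref{eq:model}. A later iteration $k$ at node $i$ adds
\[
(\ell_i^{k-1}-\ell_i^k)(q_i)\le\|z^k-z^{k-1}\|\,(\|v_k-p\|+\rho),
\]
again by \eqref{eq:model}. Sum this bound over $k\in I$. By \eqref{eq:drift}, Cauchy--Schwarz, Lemma \ref{lem:hardy} and \eqref{eq:M},
\begin{equation}\label{eq:anchor}
e_{k_0}\le\tfrac L2\rho^2+64TD+n\E\sum_jR_j(I)M_j\lesssim\delta+\sqrt{\delta H}.
\end{equation}

\textbf{Step 3: Propagation from $k_0$.}
We have $e_k-e_{k_0}=\sum_i(\ell_i^{k_0}-\ell_i^k)(q_i)$. By \eqref{eq:drift}, replacing each $q_i$ by $p$ changes this by at most $64TD$. So \eqref{eq:d} yields
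\begin{equation}\label{eq:energy}
e_k\le e_{k_0}+64TD+D+W^{k_0}(p)-W^k(p).
\end{equation}
Fix a sign, let $k=k_0\pm r\in[0,K]$ with $r\ge0$, and put $\hat e_r=\max\{e_{k_0},\dots,e_{k_0\pm r}\}$. Consider the steps with $\min(k,k_0)<k_t\le\max(k,k_0)$. Let $O_r$ be the event that they belong to at least three tours. These events increase with $r$, and $O_0=\emptyset$. Write $Y=\|\zeta^{k_0}-p\|$.

Outside $O_r$ we have $\|\zeta^k-\zeta^{k_0}\|\le\sqrt{2S}$, and so
\[
\tfrac n2\big(Y^2-\|\zeta^k-p\|^2\big)\le nY\sqrt{2S}.
\]
The right side has expectation $\lesssim\sqrt{\delta H}$, by \eqref{eq:W}.

On $O_r$, take the second of these tours, counting from $k_0$. It is complete, and its steps occur among the iterations $k_0,\dots,k_0\pm(r-1)$. One of its points is shared with the first tour, and so is within $\sqrt S$ of $\zeta^{k_0}$. Lemma \ref{lem:tour} gives
\[
\tfrac n2Y^2\le nS+\theta(\hat e_{r-1}+L\rho^2+LS)\quad\text{on }O_r .
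\]
For each $l\le r$, use this bound with index $l$ on the event $O_l\setminus O_{l-1}$, whose probability we call $\alpha_l$. Together with \eqref{eq:law}, \eqref{eq:anchor} and \eqref{eq:energy}, this gives
\[
e_{k_0\pm r}\le\beta+\theta\sum_{l=1}^r\alpha_l\hat e_{l-1},\qquad\text{where }0\le\beta\lesssim(1+\theta)\delta+\sqrt{\delta H}
\]
and $\beta$ does not depend on $r$. The right side is nondecreasing in $r$, so it also bounds $\hat e_r$. As $\sum_l\alpha_l\le1$, induction gives
\[
\hat e_r\le\beta\prod_{l\le r}(1+\theta\alpha_l)\le\beta\exp(\theta).
\]
Using both signs, we obtain
\[
e_{\max}\lesssim\exp(\theta)\Big[(1+\theta)\delta+\sqrt{(1+\theta)\delta\,e_{\max}}\Big].
\]
Thus $e_{\max}\lesssim(1+\theta)\exp(2\theta)\delta$, and so $H\lesssim\exp(3\theta)\delta$. Now use \eqref{eq:W} and $e_k\le H$.
\end{proof}

A small gap says little about a value of tiny weight, so we read off the primal solution by a local average. Node $i$ groups its own iterations into consecutive \emph{batches}, and closes a batch as soon as its $\sigma_k$ sum to at least $1$. Let $\hat x_i$ be the $\sigma_k$-weighted mean of the $v_k$ in the last closed batch. This does not affect the run.

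\begin{thm}\label{thm:main}
Suppose Assumption \ref{ass} holds. There is an absolute constant $c$ such that, with
\[
\kappa=cT\big[\exp(24n^2/\mu)(1+L)+\Lambda\big],\qquad\gamma=\frac{\kappa}{1+\kappa},
\]
the following holds for every full schedule. After $rN$ epochs, of any lengths, the gap is at most $\gamma^r\Delta^0$. After $(r+2)N$ epochs, every node satisfies
\[
\|\hat x_i-x^*\|^2\le c(1+\theta)(1+L)T^2\gamma^r\Delta^0 .
\]
\end{thm}

\begin{proof}
Proposition \ref{prop:key} and Lemma \ref{lem:static} give $\Delta^K\le\kappa D$ over any $N$ epochs. This proves the first claim.

For the second, renumber the iterations so that a closed batch of node $i$ begins at $1$ and ends at $K$. Its weight is less than $n+1$, so the expected number of steps at $i$ is at most $2$. Hence so is the expected number of complete tours. Apply Lemma \ref{lem:tour} with all reference points equal to $x^*$, so that $\rho=0$ and $e_k\le\Delta^0$. Since $n\E\|\xi_0-x^*\|^2\le2\Delta^0$,
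\[
n\E\sum_{j\text{ reached}}\|\xi_{\tau_{j-1}}-x^*\|^2\le2\Delta^0+\theta(2\Delta^0+L\E S).
\]
On a reached tour $j$, let $U_t=(\|\xi_{\tau_{j-1}}-x^*\|+b_{\tau_{j-1}+1}+\dots+b_t)^2$. Let $U_t=0$ on other tours. Jensen's inequality and Lemma \ref{lem:hardy} give
\[
\|\hat x_i-x^*\|^2\le\sum_{k=1}^K\sigma_k\|v_k-x^*\|^2\le n\E\sum_tU_t\lesssim(1+\theta)(1+L)T^2\Delta^0 ,
\]
where $\Delta^0$ is now the gap at the start of the batch.

By \eqref{eq:half}, node $i$ pools a total weight of at least $2n$ in any $N$ epochs, so it closes a batch in them. After $(r+2)N$ epochs, its last closed batch therefore began after epoch $rN$. The first claim completes the proof.
\end{proof}

We do not know whether the exponential dependence on $1/\mu$ is needed. The standard device of moving part of the regularizer into the functions removes it, along with Assumption \ref{ass}(2). Replacing $f_i$ by
\[
\tilde f_i=(n+1)f_i+\tfrac n2\|\cdot-\bar x_i\|^2
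\]
only multiplies the objective in \eqref{eq:P} by $n+1$.

\begin{cor}\label{cor:poly}
Suppose \eqref{eq:QG} holds for the $f_i$. Run Algorithm \ref{alg} on the $\tilde f_i$, from a gap of at most $(n+1)\eta$. Use proximal steps, or either step of Remark \ref{rem:pang} at nodes where $\nabla f_i$ is $L$-Lipschitz. Under every full schedule, the gap falls by a factor $\varepsilon\in(0,\frac12]$ within
\[
O\big(nT^2(1+L+\Lambda)\log(1/\varepsilon)\big)
\]
epochs. The implied constant is absolute.
\end{cor}

\begin{proof}
Take $g_i=\frac n2\|\cdot-\bar x_i\|^2$, so that $\mu=n^2$, and replace $L$ by $(n+1)L+n$. It remains to check quadratic growth of the new dual function $\tilde h$.

Given $\tilde z$, let $q_i=\nabla\tilde f_i^*(\tilde z_i)$. Then $\tilde z_i=(n+1)z_i+n(q_i-\bar x_i)$ with $z_i\in\partial f_i(q_i)$. The $i$th bracket of \eqref{eq:h} for $\tilde h(\tilde z)$ is $n+1$ times that for $h(z)$, plus $\frac n2\|q_i-x^*\|^2$. Also, $x(z)$ is the mean of the $n+1$ points $x(\tilde z)$ and $q_i$, $i\in V$. Hence both $(n+1)h(z)$ and $\frac n2\sum_i\|q_i-x^*\|^2$ are at most $\tilde h(\tilde z)$.

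For $z^*\in Z^*$, the point $((n+1)z_i^*+n(x^*-\bar x_i))_{i\in V}$ lies in the zero set $\tilde Z^*$ of $\tilde h$. So if $\tilde h(\tilde z)\le(n+1)\eta$, then
\[
\dist(\tilde z,\tilde Z^*)^2\le4(n+1)^2\Lambda h(z)+2n^2\sum_i\|q_i-x^*\|^2\le4(n+1)(1+\Lambda)\tilde h(\tilde z).
\]
Apply Theorem \ref{thm:main}.
\end{proof}

\begin{rem}
If every node has equal in-degree and out-degree, this bound is polynomial in $n$. Indeed, the walk then has mean return time $|E|+n$ to each edge. So all mean hitting times are at most $(n-1)(|E|+n)$, and $T\le n^2(|E|+n)$.
\end{rem}

\subsection{The converses}

The first converse is a path length argument of the kind used in \cite{NNG}.

\begin{thm}\label{thm:conv1}
Let $\eta>\inf h$ and $K\ge1$. Suppose every standard start with $\Delta^0\le\eta$ admits a run such that $\Delta^{rK}\le4^{-r}\Delta^0$ for all $r$. Then \eqref{eq:QG} holds with $\Lambda=4nK$.
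\end{thm}

\begin{proof}
Given $z$ with $h(z)\le\eta$, start from $x_i=x(z)$ and $\ell_i=\langle z_i,\cdot\rangle-f_i^*(z_i)$. Then $\Delta^0=h(z)$. By \eqref{eq:gain} and Cauchy--Schwarz on each block of $K$ iterations,
\[
\sum_{k\ge1}\|z^k-z^{k-1}\|\le\sum_{r\ge0}\sqrt{2nK\Delta^{rK}}\le2\sqrt{2nKh(z)} .
\]
So $z^k$ converges. Its limit lies in $Z^*$, by \eqref{eq:gap} and lower semicontinuity.
\end{proof}

Thus, for a schedule made of epochs of bounded length, quadratic growth is equivalent to a linear rate that is uniform over starts of bounded gap. The theorem also shows that our bounds have the right order in $\Lambda$.

\begin{thm}\label{thm:conv2}
Suppose every $\nabla f_i$ is $L$-Lipschitz. The following are equivalent.
\begin{enumerate}
\item The function $f=\sum_if_i$ is strongly convex.
\item There are $N'$ and $\gamma<1$ such that the gap after $N'$ epochs is at most $\gamma\Delta^0$, for all points $\bar x_i$, all standard starts and all full schedules.
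\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{thm:main} and Proposition \ref{prop:ex}(1) show that (1) implies (2).

Suppose (1) fails and (2) holds. Let $\varepsilon\in(0,1)$. There are points $a,a'$ at a distance $\rho>0$ with $\langle\nabla f(a)-\nabla f(a'),a-a'\rangle\le\varepsilon\rho^2$. By monotonicity, each $f_i$ satisfies the same inequality. Start one node at $a$ and the others at $a'$. Let $\ell_i$ be the tangent to $f_i$ at $x_i$, and put $\bar x_i=x_i+z_i$. Then $\Delta^0\ge W^0(x^*)\ge\rho^2/4$.

Choose $M$ with $n2^{-M}\le\varepsilon$. In phase $1$, the node at $a$ performs $M$ iterations. In each phase $r\ge2$, the nodes take turns to perform $M$ iterations each. In the first of these, a node receives the parcels sent to it in phase $r-2$, if any. It receives nothing else. The first $3N'+1$ phases contain $N'$ epochs.

Label the odd phases by $a$ and the even phases by $a'$. A sent parcel carries the label of its phase. A node and its own parcel are first labelled by their starting value. If necessary, they are relabelled to match the phase just before the node's turn. A node that is relabelled has already had a turn, so its weight is at most $\varepsilon$. Writing $\lambda$ for labels, put
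\[
\Psi=\sum_{\text{parcels}}\tfrac w2\|u-\lambda\|^2+\sum_i(f_i-\ell_i)(\lambda_i)\ \ge0 .
\]
Initially $\Psi=0$. Each iteration $k$ involves only one label, so it lowers $\Psi$ by exactly $D_k$, by \eqref{eq:d}.

Consider a relabelling of node $i$ from $\lambda$ to $\lambda'$. Its parcel's term rises by at most $\rho\sqrt{2\varepsilon\Psi}+\frac\varepsilon2\rho^2$. With $\psi=f_i-\ell_i\ge0$, its other term rises by
\[
\psi(\lambda')-\psi(\lambda)\le\langle\nabla\psi(\lambda'),\lambda'-\lambda\rangle\le\varepsilon\rho^2+\rho\|\nabla\psi(\lambda)\|\le\varepsilon\rho^2+\rho\sqrt{2L\Psi}.
\]
So $y=\Psi/\rho^2$ rises by at most $2\varepsilon+(\sqrt2+\sqrt{2L})\sqrt y$. There are at most $n(3N'+1)$ relabellings in these phases. By induction on their number, the total rise of $y$ tends to $0$ with $\varepsilon$. Since $\Psi\ge0$, this total bounds $\sum_kD_k/\rho^2$. But (2) gives $\sum_kD_k/\rho^2\ge(1-\gamma)/4$, a contradiction.
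\end{proof}

The schedule just constructed uses delayed messages. We make no necessity claim for networks that only lose them.

\section{Examples}\label{sec:ex}

Quadratic growth can fail. For the indicator functions of two externally tangent discs, $Z^*$ is empty unless $\bar m$ lies on the line through the centers. We give three classes where it holds. The arguments adapt known ones: see \cite{LT,LFP} for polyhedral error bounds, and \cite{BDL} for the use of Alexandrov's theorem.

A function is \emph{piecewise linear-quadratic} if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Examples are $\ell_1$ penalties, hinge losses and indicator functions of polyhedra.

\begin{prop}\label{prop:ex}
Condition \eqref{eq:QG} holds at every level in each of these cases.
\begin{enumerate}
\item All $\nabla f_i$ are $L$-Lipschitz, with $\Lambda=L$. If one $f_i$ is instead arbitrary, one may take $\Lambda=n(1+L)$.
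\item Each $f_i=g_i+r_i$, where $g_i$ is convex with Lipschitz gradient and $r_i$ is convex and piecewise linear-quadratic.
\item The functions are $f_i(\cdot+a_i)$, where the $f_i$ are arbitrary, the translated problem is feasible, and $a=(a_i)_{i\in V}$ lies outside a Lebesgue null set that depends on the $f_i$ and $\bar m$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) The subdifferential sum rule gives some $z^*\in Z^*$. If $f_i$ is smooth, then $\|z_i-z_i^*\|^2$ is at most $2L$ times the $i$th bracket in \eqref{eq:h}. This proves the first claim. The last term in \eqref{eq:h} equals $\frac1{2n}\|\sum_i(z_i-z_i^*)\|^2$. So, by Cauchy--Schwarz, an exceptional node satisfies $\|z_i-z_i^*\|^2\le2(n+(n-1)L)h(z)$.

(2) Convex piecewise linear-quadratic functions obey the sum rule without a constraint qualification, and their subdifferential graphs are finite unions of polyhedra \cite[10.22, 12.30]{RW}. So $Z^*\ne\emptyset$, and the graph of
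\[
\Gamma(q,s)=\Big\{y:\ y_i\in\partial r_i(q_i)\text{ for all }i,\ \sum_iy_i=s\Big\}
\]
is a finite union of polyhedra. By Robinson's theorem \cite{Rob}, such a map has the following property at each point $(q^*,s^*)$. For $(q,s)$ nearby, every element of $\Gamma(q,s)$ is within $O(\|(q,s)-(q^*,s^*)\|)$ of $\Gamma(q^*,s^*)$. We take $q_i^*=x^*$ and $s^*=n(\bar m-x^*)-\sum_i\nabla g_i(x^*)$, so that $\Gamma(q^*,s^*)=Z^*-(\nabla g_i(x^*))_{i\in V}$.

Let $h(z)=\varepsilon^2$ be small, and let $z'$ minimize $h+\frac12\|\cdot-z\|^2$. Then $h(z')+\frac12\|z-z'\|^2\le\varepsilon^2$. The optimality condition says that $z_i'\in\partial f_i(q_i)$, where $q_i=x(z')+z_i-z_i'$. By \eqref{eq:h}, both $x(z')-x^*$ and $q_i-x^*$ are $O(\varepsilon)$. So the vectors $y_i=z_i'-\nabla g_i(q_i)$ satisfy $y\in\Gamma(q,s)$ with $s=s^*+O(\varepsilon)$. It follows that $\dist(z,Z^*)=O(\varepsilon)$.

(3) The function $\Phi(a)=\inf_x\{\sum_if_i(x+a_i)+\frac n2\|x-\bar m\|^2\}$ is convex and never $-\infty$. Its domain is the set of feasible translations, whose boundary is null. By Alexandrov's theorem \cite[13.51]{RW}, $\Phi$ has a second order expansion at almost every interior point $a$ of this set. At such a point, put $z^*=\nabla\Phi(a)$. There are $\Lambda,\rho>0$ such that
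\[
\Phi(a+b)\le\Phi(a)+\langle z^*,b\rangle+\tfrac\Lambda2\|b\|^2\quad\text{for }\|b\|\le\rho .
\]
By \eqref{eq:dual}, the translated problem has $h(z)=\sup_b\{\langle z,b\rangle-\Phi(a+b)\}+\Phi(a)$. Hence $h(z^*)=0$ and
\[
h(z)\ge\sup_{\|b\|\le\rho}\big\{\langle z-z^*,b\rangle-\tfrac\Lambda2\|b\|^2\big\}.
\]
The supremum equals $\|z-z^*\|^2/(2\Lambda)$ if $\|z-z^*\|\le\Lambda\rho$, and exceeds $\Lambda\rho^2/2$ otherwise. This gives \eqref{eq:QG} at level $\Lambda\rho^2/2$, and so at every level.
\end{proof}

\end{document}
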